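\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exam}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}

\title{\Large The Exact Rate of Auto-Regressive Approximation for Well-Conditioned Non-stationary Time Series beyond Short Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
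\maketitle

\begin{abstract}
Ding and Zhou showed that a non-stationary time series with uniformly positive definite covariance is close to an auto-regression of slowly growing order when its dependence decays fast enough. We determine what remains of this when covariances, or physical dependence measures, are $O(j^{-\tau})$ with $1/2<\tau<1$. If the eigenvalues of the covariance matrix lie in $[\kappa,K]$, the worst excess mean squared error of the best forecast of order $b$ has the exact order
\[
(\log b)^{-\beta},\qquad \beta=\frac{2\log\{(\sqrt K-\sqrt\kappa)/(\sqrt K+\sqrt\kappa)\}}{\log(2\tau-1)} .
\]
Under covariance decay, the worst partial auto-correlation at lag $b$ has the same order, whereas the excess error for stationary series is $O(b^{1-2\tau})$. Non-stationarity therefore changes the order needed for a given accuracy from polynomial to exponential in a power of that accuracy. The rate is a special case of a formula for general slowly decaying envelopes. Without the upper bound on the eigenvalues, uniform approximation holds if and only if $\tau\ge1$. For well-conditioned series that are locally stationary in covariance, we also find the exact rate for $1/2<\tau<1$ and $b\le n/4$. It stops improving at $b=n^{(2\tau-1)/(\tau+1)}$.
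\end{abstract}

\section{Introduction}

A forecaster who fits an auto-regressive (AR) model of order $b$ discards all but the last $b$ observations. For stationary series of short memory, the inequality of \citet{Baxter} shows that little is lost. \citet{DZ19} carried this conclusion over to non-stationary series. They assumed that the covariance matrix has eigenvalues bounded away from zero, which they called the UPDC condition, and that the physical dependence measure is $O(j^{-\tau})$ with $\tau>5$. In the later version \citep{DZ23} the decay condition is placed on the covariances, and the error bound tends to zero when $\tau>3/2$. These results suggest that stationarity plays no essential role in AR approximation. We ask how far the decay condition can be relaxed, and find that the stationary and non-stationary theories separate once $\tau<1$.

The paper has four aims. The first and main one is to find the exact worst-case error of AR approximation when the dependence is square summable but not summable. We work with series whose covariance eigenvalues lie in a fixed interval $[\kappa,K]$, so that ill-conditioning is excluded as a cause. Put
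\begin{equation}\label{eq_lambda}
\lambda=\frac{\sqrt K-\sqrt\kappa}{\sqrt K+\sqrt\kappa}.
\end{equation}
Suppose that the squared covariances beyond lag $r$ sum to at most $1/g(r)$, where $g$ increases to infinity and $g(r)/r^\theta$ is non-increasing for some $\theta<1$. Theorem \ref{thm_main} shows that the worst excess mean squared error (MSE) is of order $\lambda^{2\nu(b)}$, where $\nu(b)$ is the number of times $g$ must be applied to bring $b$ below a fixed constant. The upper and lower bounds agree up to a constant factor. For decay $j^{-\tau}$ with $1/2<\tau<1$ the rate is $(\log b)^{-\beta}$, with $\beta=2\log\lambda/\log(2\tau-1)$. For instance, $K/\kappa=9$ and $\tau=3/4$ give $(\log b)^{-2}$, against $b^{-1/2}$ for stationary series.

The mechanism is a relay. The normalized sum of $N$ observations can have correlation of order one with the normalized sum of $N^{1/(2\tau-1)}$ earlier ones, while each single covariance obeys the decay condition. Information therefore reaches the present from lag $b$ in about $\log\log b/|\log(2\tau-1)|$ steps. The eigenvalue bounds force a loss of a factor $\lambda$ per step. Our upper bound shows that no series carries information further.

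The second aim concerns the partial auto-correlation function (PACF), which \citet{DZ19} use to choose the order. Under a two-sided version of the same covariance condition, the worst PACF, forecast coefficient and precision matrix entry at lag $j$ all have order $\lambda^{2\nu(j)}$ (Theorem \ref{thm_pacf}).

The third aim is to locate the threshold under UPDC and decay alone. Uniform AR approximation then holds exactly when $\tau\ge1$ (Theorem \ref{thm_threshold}). Table \ref{tab} collects the worst-case rates.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c}
 & UPDC only & eigenvalues in $[\kappa,K]$\\ \hline
$\tau>1$ & $b^{1-2\tau}$ & $b^{1-2\tau}$\\
$\tau=1$ & between two negative powers of $b$ & between two negative powers of $b$\\
$1/2<\tau<1$ & no convergence & $(\log b)^{-\beta}$\\
$0<\tau\le1/2$ & no convergence & no convergence
\end{tabular}
\caption{Worst excess MSE of the best forecast of order $b$, when covariances or physical dependence measures are $O(j^{-\tau})$. The upper bounds in the first row follow from known results.}\label{tab}
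\end{table}

The fourth aim is to measure how much stationarity helps, for covariance decay with $1/2<\tau<1$. The rate $b^{1-2\tau}$ holds on average over time for every UPDC series, and hence at all times for stationary ones (Theorem \ref{thm_average}). For well-conditioned series that are locally stationary in covariance, it holds up to the order $n^{(2\tau-1)/(\tau+1)}$. Raising the order from there to $n/4$ gains only a constant factor in the worst case (Theorem \ref{thm_local}).

The closest earlier work treats summable decay. Besides \citet{DZ19,DZ23}, there are multivariate results by \citet{KS} and \citet{DQW}. In matrix analysis, \citet{Jaffard} proved that off-diagonal decay $j^{-\tau}$ with $\tau>1$ passes to a bounded inverse, and \citet{GK}, building on work of Baskakov, made the constant explicit. Theorem \ref{thm_pacf} gives the sharp substitute for Jaffard's theorem, for positive definite matrices, when $1/2<\tau<1$. We know of no earlier rate in this range. Baxter's inequality has been extended to long memory, for example by \citet{IKP}, but for stationary processes with a specific structure.

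Several tools are borrowed. The constant $\lambda$ and its derivation by Chebyshev approximation come from the theorem of \citet{DMS} on banded matrices, which \citet{DZ19} also use. Spreading a vector over growing blocks and then refocusing it is the idea of the single-particle state transfer protocol of \citet{Tran}, where the blocks double in size. For $\tau=1$ we conjugate by a weight, following \citet{CT}. The new ingredient is a partition of the past into blocks whose lengths follow the iterates of $g^{-1}$, together with a perturbation argument that preserves $\lambda$ exactly.

Section \ref{sec_general} treats general non-stationary series, and Section \ref{sec_local} treats stationary and locally stationary ones. All proofs are in the supplementary material that follows the references.

\section{AR approximation and PACF under slowly decaying dependence}\label{sec_general}

We write $Y^*$ for the transpose, $|y|$ for the Euclidean norm, $\|Y\|$ and $\|Y\|_F$ for the operator and Frobenius norms, and $\|x\|_q$ for the $L^q$ norm. The relation $a\asymp a'$ means that $a/a'$ lies between two positive constants. Constants $c,C$ may depend on the parameters of the class under discussion, but never on the sample size, the time, the lag or the order. Intervals of indices are understood to contain integers only.

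Let $x_1,\dots,x_n$ have covariance matrix $\Sigma$. The law may depend on $n$. Means are absorbed by an intercept, so we take them to be zero. Let
\[
\widehat x_i=\sum_{j=1}^{i-1}\phi_{ij}x_{i-j},\qquad \widehat x_i^{\,b}=\sum_{j=1}^{\min(b,i-1)}\phi^b_{ij}x_{i-j}
\]
be the best linear forecasts of $x_i$ from the whole past and from the last $b$ observations. Their MSEs are $\sigma_i^2$ and $\sigma_{i,b}^2$, and $\epsilon_i=x_i-\widehat x_i$. We study
\begin{equation}\label{eq_delta}
\Delta_{i,b}=\sigma_{i,b}^2-\sigma_i^2=\min_{a}\E\Big(x_i-\sum_{j=1}^{\min(b,i-1)}a_jx_{i-j}-\epsilon_i\Big)^2 .
\end{equation}
It is both the excess MSE of the forecast and the smallest possible squared remainder in an AR($b$) representation driven by $\{\epsilon_i\}$. For a class $\mathcal A$ of series, let $W(b;\mathcal A)$ be the supremum of $\Delta_{i,b}$ over all members of $\mathcal A$ and all times $i$.

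Suppose that $x_i=G_i(\cF_i)$, where $\cF_i=(\dots,\eta_{i-1},\eta_i)$ and the $\eta_i$ are i.i.d.\ random elements. The physical dependence measure of \citet{Wu} is
\[
\delta(j,q)=\max_i\|G_i(\cF_i)-G_i(\cF_{i,j})\|_q,
\]
where $\cF_{i,j}$ is $\cF_i$ with $\eta_{i-j}$ replaced by an independent copy.

Throughout, we fix $q\ge2$, $0<\kappa<K$ and $L\ge64c_q^2K$, where $c_q$ is the $L^q$ norm of an $\mathcal N(0,2)$ variable. The lower bound on $L$ only leaves room for the examples.

\begin{defn}\label{def_classes}
Let $\tau>0$. The class $\cC_\tau$ consists of the series, of any length, with $\Sigma\succeq\kappa I$ and
\[
|\Cov(x_i,x_l)|\le L(1+|i-l|)^{-\tau}\quad\text{for all } i,l.
\]
The class $\cP_\tau$ consists of the series $x_i=G_i(\cF_i)$ with $\Sigma\succeq\kappa I$ and
\[
\delta(j,q)\le\sqrt L\,(1+j)^{-\tau}\quad\text{for all } j\ge0.
\]
The subclasses on which also $\Sigma\preceq KI$ are denoted by $\cC_\tau^K$ and $\cP_\tau^K$.
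\end{defn}

The class $\cP_\tau$ is the setting of \citet{DZ19}, and $\cC_\tau$ is that of \citet{DZ23}. When $\tau>1$, some upper bound on the eigenvalues holds automatically.

\subsection{The exact rate for well-conditioned series}

We state the main result for a general decay envelope.

\begin{defn}\label{def_g}
A function $g:[1,\infty)\to(0,\infty)$ is \emph{admissible} if it is continuous, strictly increasing and unbounded, and for some $\theta\in(0,1)$,
\begin{equation}\label{eq_g}
g(ar)\le a^\theta g(r),\qquad a,r\ge1.
\end{equation}
Fix $t_0\ge\max\{1,g(1)\}$ such that $g(r)\le r/4$ for $r\ge t_0$, and put
\[
t_{k+1}=g^{-1}(t_k),\qquad \nu(b)=\min\{k\ge0:b\le t_k\}.
\]
The class $\cT_g$ consists of the series with $\kappa I\preceq\Sigma\preceq KI$ and
\begin{equation}\label{eq_tail}
\sum_{l\le i-r}\Cov(x_i,x_l)^2\le\frac1{g(r)}\quad\text{for all $i$ and all } r\ge1.
\end{equation}
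The subclass $\cT_g^{\pm}$ is obtained by summing over $|l-i|\ge r$ in \eqref{eq_tail}.
\end{defn}

\begin{thm}\label{thm_main}
Let $g$ be admissible and let $\lambda$ be as in \eqref{eq_lambda}. Then
\[
W(b;\cT_g)\asymp W(b;\cT_g^\pm)\asymp\lambda^{2\nu(b)},\qquad b\ge1.
\]
Over either class, the supremum of $\sum_{j>b}\phi_{ij}^2$ has the same order. The lower bound is attained by a Gaussian series. For that series it applies to every forecast, linear or not, that uses $b$ past observations at any prescribed lags.
\end{thm}

\begin{cor}\label{cor_power}
Let $1/2<\tau<1$ and $\beta=2\log\lambda/\log(2\tau-1)$. Then
\[
W(b;\cC_\tau^K)\asymp W(b;\cP_\tau^K)\asymp(\log b)^{-\beta},\qquad b\ge2.
\]
If $0<\tau\le1/2$, both quantities are bounded away from zero.
\end{cor}

For $1/2<\tau<1$, the least order $b(\varepsilon)$ that guarantees excess MSE at most $\varepsilon$ thus satisfies $\log b(\varepsilon)\asymp\varepsilon^{-1/\beta}$ as $\varepsilon\to0$. The condition number $K/\kappa$ affects only constants when $\tau>1$, but here it enters the exponent.

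\begin{exam}
The function $g(r)=2+\log r$ is admissible, with $\theta=1/2$ and $t_0=20$. It describes covariances that are barely square summable. Uniform AR approximation still holds, but $\nu(b)$ is now the number of iterations of $r\mapsto2+\log r$ needed to bring $b$ down to $20$.
\end{exam}

\begin{rem}
The extremal series in Theorem \ref{thm_main} depends on $b$. Placing independent copies of these series end to end gives one infinite Gaussian series, with all initial segments in $\cT_g^\pm$, for which $\sup_i\Delta_{i,b}\asymp\lambda^{2\nu(b)}$ for all $b$ at once.
\end{rem}

\subsection{The exact decay of the PACF}

As in \citet{DZ19}, the PACF at time $i$ and lag $j<i$ is $\rho_{i,j}=\phi^j_{ij}$.

\begin{thm}\label{thm_pacf}
Let $g$ be admissible. Taking suprema over $\cT_g^\pm$ and over $i>j$, we have
\[
\sup|\rho_{i,j}|\asymp\sup|\phi_{ij}|\asymp\sup|(\Sigma^{-1})_{i,i-j}|\asymp\lambda^{2\nu(j)},\qquad j\ge1.
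\]
Over $\cC_\tau^K$ with $1/2<\tau<1$, the three suprema are of order $(\log j)^{-\beta}$ for $j\ge2$.
\end{thm}

The worst single coefficient is thus the square of the worst $\ell^2$ norm of the tail. A relay that joins two single observations has to spread out and then refocus, which doubles its length.

\subsection{The threshold without an upper eigenvalue bound}

The exponent $\beta$ tends to zero as $K\to\infty$. The next theorem shows that the upper bound on the eigenvalues cannot be removed, and identifies the limit of the theory under UPDC and decay alone.

\begin{thm}\label{thm_threshold}
Let $\mathcal A$ be $\cC_\tau$ or $\cP_\tau$.
\begin{enumerate}
\item[(i)] If $0<\tau<1$, then $\inf_bW(b;\mathcal A)>0$.
\item[(ii)] If $\tau=1$, then $c\,b^{-35c_q\sqrt{\kappa/L}}\le W(b;\mathcal A)\le C\,b^{-\sqrt{\kappa/L}/128}$.
\item[(iii)] If $\tau>1$, then $W(b;\mathcal A)\asymp b^{1-2\tau}$.
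\end{enumerate}
For every $\tau\ge1/2$, the lower bound $c\,b^{1-2\tau}$ already holds on $\cC_\tau^K\cap\cP_\tau^K$.
\end{thm}

The upper bound in (iii) is a direct consequence of \citet{Jaffard} and \citet{GK}, and is included for comparison.

\section{AR approximation under stationarity and local stationarity}\label{sec_local}

In this section $1/2<\tau<1$. We first show that the times at which AR approximation is poor must be rare. No upper bound on the eigenvalues is needed.

\begin{thm}\label{thm_average}
Every series with $\Sigma\succeq\kappa I$ satisfies
\begin{equation}\label{eq_average}
\sum_{i=1}^n\log\frac{\sigma_{i,b}^2}{\sigma_i^2}\le\frac1{\kappa^2}\sum_{i,l=1}^n\Sigma_{il}^2\min\Big\{1,\frac{|i-l|}{b+1}\Big\}.
\end{equation}
Consequently $n^{-1}\sum_i\Delta_{i,b}\le Cb^{1-2\tau}$ on $\cC_\tau$. An infinite stationary sequence whose segments belong to $\cC_\tau$ satisfies $\sup_i\Delta_{i,b}\le Cb^{1-2\tau}$. Neither rate can be improved, even within $\cC_\tau^K$.
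\end{thm}

For local stationarity we use the covariance-based notion of \citet[Definition 2.8]{DZ23}, with bounds on the local spectrum added. We do not impose the stochastic Lipschitz condition of \citet{DZ19}, and make no claim of sharpness under it.

\begin{defn}\label{def_local}
The class $\cL_{\tau,n}$ consists of the series of length $n$ in $\cC_\tau^K$ for which there is a function $\gamma(t,j)$, $t\in[0,1]$, $j\ge0$, with the following properties. For each $t$, all finite Toeplitz matrices $(\gamma(t,|j-l|))_{j,l}$ have their eigenvalues in $[\kappa,K]$. Moreover,
\begin{gather*}
|\gamma(t,j)|\le L(1+j)^{-\tau},\qquad|\gamma(t,j)-\gamma(t',j)|\le L|t-t'|,\\
\big|\Cov(x_i,x_l)-\gamma(i/n,|i-l|)\big|\le L(1+|i-l|)/n .
\end{gather*}
\end{defn}

\begin{thm}\label{thm_local}
Let $b_n=n^{(2\tau-1)/(\tau+1)}$. Uniformly in $n$ and $1\le b\le n/4$,
\[
W(b;\cL_{\tau,n})\asymp\min\{b,b_n\}^{1-2\tau}.
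\]
The lower bound is attained by Gaussian series for which $\gamma(t,j)$ does not depend on $t$.
\end{thm}

\citet{DZ19} call a forecast asymptotically optimal if its excess MSE is $o(1/n)$. The plateau in Theorem \ref{thm_local} has height $n^{-(2\tau-1)^2/(\tau+1)}$, which exceeds $n^{-1/2}$. So no AR forecast of order at most $n/4$ is asymptotically optimal over this class, even when the law of the series is known.

\newpage
\begin{center}{\Large Supplementary material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

\section{Auxiliary lemmas}

Put $m=(K+\kappa)/2$ and $h=(K-\kappa)/2$. We begin with some standard facts.

Fix a time $i$ and index the past by lags. Let $A=(\Cov(x_{i-j},x_{i-l}))_{0\le j,l<i}$, and let $e_j$ be the coordinate vectors. The Yule--Walker equations give
\begin{equation}\label{eq_v}
v:=A^{-1}e_0=\sigma_i^{-2}(1,-\phi_{i1},\dots,-\phi_{i,i-1})^*,\qquad\kappa\le\sigma_i^2\le\Var(x_i).
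\end{equation}
The linear forecast with coefficients $a_j$ has excess MSE $\Var(\sum_j(\phi_{ij}-a_j)x_{i-j})$. Hence
\begin{equation}\label{eq_sandwich}
\kappa\sum_{j>b}\phi_{ij}^2\le\Delta_{i,b}\le\Var\Big(\sum_{j>b}\phi_{ij}x_{i-j}\Big)\le\|\Sigma\|\sum_{j>b}\phi_{ij}^2 .
\end{equation}
Likewise, a linear forecast that uses only the lags in a set $\mathcal J$ has excess MSE at least $\kappa\sum_{j\notin\mathcal J}\phi_{ij}^2$.

For a series $x_i=G_i(\cF_i)$, let $\Pi_k=\E(\cdot\mid\cF_k)-\E(\cdot\mid\cF_{k-1})$. These projections have mutually orthogonal ranges, and by \citet[Theorem 1]{Wu},
\begin{equation}\label{eq_proj}
x_i=\sum_{k\ge0}\Pi_{i-k}x_i,\qquad\|\Pi_{i-k}x_i\|_2\le\delta(k,q).
\end{equation}
In particular,
\begin{equation}\label{eq_covphys}
|\Cov(x_i,x_{i-j})|\le\sum_{k\ge0}\delta(k,q)\delta(k+j,q).
\end{equation}

Finally, in Definition \ref{def_g} we have $g(4t_k)\le t_k$ and $t_k=g(t_{k+1})\le g(1)t_{k+1}^\theta$. Therefore
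\begin{equation}\label{eq_t}
t_{k+1}\ge4t_k,\qquad t_k/t_{k+1}\le g(1)\,t_{k+1}^{-(1-\theta)}\longrightarrow0 .
\end{equation}
It follows that $t_k$ grows faster than every geometric sequence. By \eqref{eq_t} again, $t_k/t_{k+1}$ then decays faster than every geometric sequence.

The first lemma shows that the decay rate of \citet{DMS} is unchanged by a rapidly vanishing perturbation.

\begin{lem}\label{lem_tri}
Let $A$ be a finite symmetric matrix with $\kappa I\preceq A\preceq KI$. Let $P_0,P_1,\dots$ be mutually orthogonal projections, possibly zero, with sum $I$. Suppose that
\[
d_k:=\sum_{l:|l-k|\ge2}\|P_kAP_l\|\le B(\lambda/2)^k,\qquad k\ge0.
\]
Then $|P_kA^{-1}e|\le C\lambda^k$ for every unit vector $e$ in the range of $P_0$, where $C$ depends only on $B,\kappa,K$.
\end{lem}

\begin{proof}
Let $E=\sum_{|k-l|\ge2}P_kAP_l$ and $H=A-mI-E$, so that $H$ is block tridiagonal. We have $\|A-mI\|\le h$ and $|y^*Ey|\le\sum_kd_k|P_ky|^2$. Thus
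\[
|y^*Hy|\le\sum_k(h+d_k)|P_ky|^2 .
\]
Put $D=\sum_k(1+d_k/h)^{-1/2}P_k$. Then $\|DHD\|\le h$, and $T=mI+DHD$ is block tridiagonal with eigenvalues in the original interval $[\kappa,K]$.

Let $F=A-T=E+H-DHD$. For $|k-l|\le1$ we have $\|P_kHP_l\|=\|P_k(A-mI)P_l\|\le h$. Hence, for such $k,l$,
\[
\|P_kFP_l\|\le h\big\{1-(1+d_k/h)^{-1/2}(1+d_l/h)^{-1/2}\big\}\le(d_k+d_l)/2 .
\]
The remaining blocks of $F$ are those of $E$, so $\|P_kF\|\le C(\lambda/2)^k$.

The formula for the Poisson kernel gives
\[
\frac1{m+h\cos\omega}=\frac1{\sqrt{\kappa K}}\Big(1+2\sum_{j\ge1}(-\lambda)^j\cos j\omega\Big).
\]
This expands $T^{-1}$ in Chebyshev polynomials of $DHD/h$. The $j$th of these matrices has norm at most one, and its $(k,l)$ block vanishes when $|k-l|>j$. Therefore $\|P_kT^{-1}P_l\|\le C\lambda^{|k-l|}\le C\lambda^{k-l}$.

The vector $v=A^{-1}e$ satisfies $|v|\le1/\kappa$ and $v=T^{-1}(e-Fv)$. Consequently
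\[
|P_kv|\le C\lambda^k+C\sum_{l\ge0}\lambda^{k-l}(\lambda/2)^l\le C\lambda^k.\qedhere
\]
\end{proof}

The second lemma supplies the partition.

\begin{lem}\label{lem_loc}
Let $g$ be admissible. Let $A$ be a symmetric matrix, indexed by a finite set of integers containing $0$, with $\kappa I\preceq A\preceq KI$ and
\[
\sum_{l:|l|\ge|j|+r}A_{jl}^2\le1/g(r)\quad\text{for all $j$ and all } r\ge1.
\]
Then $\sum_{|j|>b}(A^{-1})_{j0}^2\le C\lambda^{2\nu(b)}$ for all real $b\ge1$.
\end{lem}

\begin{proof}
Let $a=(4/\lambda)^{2/(1-\theta)}$. By \eqref{eq_t} there is an integer $k_0\ge0$ with $t_{k+1}\ge2at_k$ for $k\ge k_0$. Put $R_k=a^{-k}t_{k+k_0}$, so that $R_0\ge1$ and $R_{k+1}\ge2R_k$. Let $P_0$ project onto the coordinates $|j|\le R_0$. For $k\ge1$, let $P_k$ project onto the coordinates $R_{k-1}<|j|\le R_k$.

Let $l\ge k+2$. Block $k$ has at most $3R_{l-2}$ indices. The modulus of any index in block $l$ exceeds that of any index in block $k$ by at least $R_{l-1}/2\ge1$. Hence
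\[
\|P_kAP_l\|^2\le\|P_kAP_l\|_F^2\le\frac{3R_{l-2}}{g(R_{l-1}/2)} .
\]
By \eqref{eq_g},
\[
a^{l-2}R_{l-2}=t_{l-2+k_0}=g(a^{l-1}R_{l-1})\le(2a^{l-1})^\theta g(R_{l-1}/2).
\]
So $\|P_kAP_l\|^2\le6a^2a^{-(1-\theta)l}=6a^2(\lambda/4)^{2l}$. By symmetry,
\[
d_k\le C(k+1)(\lambda/4)^k\le C(\lambda/2)^k,
\]
and Lemma \ref{lem_tri} gives $|P_kA^{-1}e_0|\le C\lambda^k$.

Now let $k=\nu(b)$. If $k\le k_0$, the claim follows from $|A^{-1}e_0|\le1/\kappa$. Otherwise $b>t_{k-1}\ge R_{k-1-k_0}$, and the sum in question is at most $C\sum_{l\ge k-k_0}\lambda^{2l}\le C\lambda^{2k}$.
\end{proof}

We now construct the relay. Let $I_0=\{0\},I_1,\dots,I_p$ be disjoint non-empty intervals in $[0,n)$, listed in increasing order. Let $u_k\in\mathbb R^n$ be $|I_k|^{-1/2}$ times the indicator of $I_k$. Given weights $\alpha_k\in(0,1]$ and independent standard normal variables $\eta_i$, define
\begin{equation}\label{eq_relay}
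(x_{n-j})_{0\le j<n}=\varsigma(I-\lambda S)(\eta_{n-j})_{0\le j<n},\qquad S=\sum_{k=1}^p\alpha_ku_{k-1}u_k^*,\qquad\varsigma=\frac{\sqrt K+\sqrt\kappa}2 .
\end{equation}
We call the pair $(I_{k-1},I_k)$ the $k$th link, and $D_k=1+\max I_k-\min I_{k-1}$ its span.

\begin{lem}\label{lem_relay}
The series \eqref{eq_relay} has the form $x_i=G_i(\cF_i)$. It satisfies $\kappa I\preceq\Sigma\preceq KI$, $\sigma_n^2=\varsigma^2$ and
\begin{equation}\label{eq_coef}
\phi_{nj}=-\lambda^k\alpha_1\cdots\alpha_k|I_k|^{-1/2},\qquad j\in I_k,\quad1\le k\le p.
\end{equation}
Suppose further that $g$ is positive and non-decreasing, that $B>0$, and that every link satisfies
\begin{equation}\label{eq_link}
\max\{|I_{k-1}|,|I_k|\}\ge D_k/4,\qquad\min\{|I_{k-1}|,|I_k|\}\ge B\alpha_k^2g(D_k).
\end{equation}
Then, for all $i$ and all $j,r\ge1$,
\begin{gather}
\sum_{|l-i|\ge r}\Cov(x_i,x_l)^2\le\frac{3K^2}{Bg(r)},\label{eq_r1}\\
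\Cov(x_i,x_{i-j})^2\le\frac{4K^2}{B(1+j)g(1+j)},\qquad\delta(j,q)^2\le\frac{4c_q^2K}{B(1+j)g(1+j)}.\label{eq_r2}
\end{gather}
In particular, if $g(r)=r^{2\tau-1}$ with $\tau\ge1/2$, and $B\ge1$, the series belongs to $\cC_\tau^K\cap\cP_\tau^K$.
\end{lem}

\begin{proof}
The matrix $S$ is strictly upper triangular in the lag index, so the series is causal. The $u_k$ are orthonormal, so $\|S\|\le1$. The singular values of $\varsigma(I-\lambda S)$ therefore lie between $\varsigma(1-\lambda)=\sqrt\kappa$ and $\varsigma(1+\lambda)=\sqrt K$.

We have $e_0^*S^k=\alpha_1\cdots\alpha_ku_k^*$ for $1\le k\le p$, and $S^{p+1}=0$. Inverting \eqref{eq_relay} gives
\[
\varsigma\eta_n=x_n+\sum_{k=1}^p\lambda^k\alpha_1\cdots\alpha_k|I_k|^{-1/2}\sum_{j\in I_k}x_{n-j}.
\]
Since $\eta_n$ is independent of $x_1,\dots,x_{n-1}$, this proves \eqref{eq_coef} and $\sigma_n^2=\varsigma^2$.

In the lag index the covariance matrix equals
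\[
\varsigma^2\Big(I-\lambda S-\lambda S^*+\lambda^2\sum_{k=1}^p\alpha_k^2u_{k-1}u_{k-1}^*\Big).
\]
The $k$th link contributes off-diagonal entries of two kinds, all at distances $j$ with $1+j\le D_k$.

Entries of the first kind join $I_{k-1}$ to $I_k$. By \eqref{eq_link}, the corresponding entries of $S$ have square
\[
\frac{\alpha_k^2}{|I_{k-1}||I_k|}\le\frac4{BD_kg(D_k)},
\]
and these squares sum to at most $1/(Bg(D_k))$ along any row or column.

Entries of the second kind lie within $I_{k-1}$, so that $1+j\le|I_{k-1}|$. Their squares are at most
\[
\frac{K^2\alpha_k^2}{|I_{k-1}|^2}\le\frac{K^2}{B|I_{k-1}|g(D_k)},
\]
and sum to at most $K^2/(Bg(D_k))$ along any row.

These bounds give \eqref{eq_r2}, because $\delta(j,q)$ is $c_q$ times the largest modulus of a moving average coefficient at lag $j$. Each row meets at most three such groups of entries. A group from the $k$th link contributes to \eqref{eq_r1} only if $r\le D_k$, which proves \eqref{eq_r1}. The last assertion follows from \eqref{eq_r2}, $\Var(x_i)\le K$, $\delta(0,q)\le c_q\sqrt K$ and $L\ge64c_q^2K$.
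\end{proof}

If $|I_p|\ge2b$, any set of $b$ lags misses at least half of $I_p$. The series is Gaussian, so the best forecast from those lags is linear. By \eqref{eq_coef} and the remark after \eqref{eq_sandwich}, its excess MSE at time $n$ is at least
\begin{equation}\label{eq_lower}
\tfrac12\kappa\,(\alpha_1\cdots\alpha_p)^2\lambda^{2p}.
\end{equation}

\section{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm_main}]
On $\cT_g$, the matrix $A$ in \eqref{eq_v} satisfies the hypotheses of Lemma \ref{lem_loc}. The upper bounds follow from \eqref{eq_v} and \eqref{eq_sandwich}.

For the lower bounds, let $B=\max\{1,3K^2\}$ and choose $\Lambda\ge2$ with $B(16\Lambda)^\theta\le\Lambda$. For $k\ge1$ put $N_k=\lceil\Lambda t_k\rceil\le2\Lambda t_k$. By \eqref{eq_t} and \eqref{eq_g},
\begin{equation}\label{eq_N}
N_{k+1}\ge2N_k,\qquad Bg(8N_{k+1})\le B(16\Lambda)^\theta t_k\le N_k .
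\end{equation}
Let $\alpha=\min\{1,(Bg(8N_1))^{-1/2}\}$, which does not depend on $b$. Take
\[
p=\max\{\nu(b),1\},\qquad n=2N_p,\qquad I_k=[N_k,2N_k),\qquad\alpha_1=\alpha,\quad\alpha_2=\dots=\alpha_p=1 .
\]
Since $D_k\le2N_k$, condition \eqref{eq_link} holds, and the relay belongs to $\cT_g^\pm$ by \eqref{eq_r1}. Moreover $|I_p|\ge2t_p\ge2b$. So \eqref{eq_lower} gives excess MSE at least $\kappa\alpha^2\lambda^{2p}/2$, and \eqref{eq_coef} gives $\sum_{j>b}\phi_{nj}^2\ge\alpha^2\lambda^{2p}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_power}]
Let $1/2<\tau<1$, $\theta=2\tau-1$ and $g(r)=r^\theta/M$ with $M>0$. The numbers $y_k=\log t_k+(\log M)/(1-\theta)$ satisfy $y_{k+1}=y_k/\theta$. They are positive because $t_k\to\infty$. Thus, for every fixed $M$,
\[
\nu(b)=\frac{\log\log b}{\log(1/\theta)}+O(1),\qquad\lambda^{2\nu(b)}\asymp(\log b)^{-\beta}.
\]
With $M=1$, the relay in the preceding proof lies in $\cC_\tau^K\cap\cP_\tau^K$ by Lemma \ref{lem_relay}. This gives the lower bounds.

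For large $M$ we have $\cC_\tau^K\subset\cT_g^\pm$ by direct summation. For a series in $\cP_\tau^K$ and $Z=\sum_{l\le i-r}z_lx_l$ with $|z|=1$, \eqref{eq_proj} gives
\[
\Cov(x_i,Z)^2\le K\|\E(x_i\mid\cF_{i-\lceil r\rceil})\|_2^2\le K\sum_{k\ge r}\delta(k,q)^2\le Cr^{-\theta}.
\]
Maximizing over $z$ shows that $\cP_\tau^K\subset\cT_g$ for large $M$. The upper bounds now follow from Theorem \ref{thm_main}.

Next let $\tau\ge1/2$ be arbitrary. Take one link, with $n=2b+1$, $I_1=[1,2b]$ and $\alpha_1^2=(2b+1)^{1-2\tau}$. Then \eqref{eq_link} holds with $g(r)=r^{2\tau-1}$ and $B=1$. By \eqref{eq_lower},
\begin{equation}\label{eq_onelink}
W(b;\cC_\tau^K\cap\cP_\tau^K)\ge c\,b^{1-2\tau}.
\end{equation}
The classes grow as $\tau$ decreases, so the case $\tau=1/2$ proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_pacf}]
\emph{Upper bound.} In this part, let $A$ be the covariance matrix of any stretch of the series that contains the times $i-j$ and $i$, indexed by time. It suffices to prove
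\begin{equation}\label{eq_entry}
|(A^{-1})_{i,i-j}|\le C\lambda^{2\nu(j)} .
\end{equation}
Indeed, by \eqref{eq_v}, the stretches $[i-j,i]$, $[1,i]$ and $[1,n]$ then give the three bounds.

Let $k=\nu(j)$. We may assume that $k\ge3$, since $\|A^{-1}\|\le1/\kappa$. Put $v=A^{-1}e_i$ and $v'=A^{-1}e_{i-j}$. Let $w$ and $w'$ be their restrictions to the times within distance $t_{k-3}$ of $i$ and of $i-j$, respectively. Lemma \ref{lem_loc}, with the origin moved to each of these two times, gives
\[
|v-w|+|v'-w'|\le C\lambda^k .
\]
Since $j>t_{k-1}\ge16t_{k-3}$, the supports of $w$ and $w'$ are at distance at least $t_{k-1}/2$. In particular $w_{i-j}=w'_i=0$. Expanding $(v-w)^*A(v'-w')$ therefore yields
\[
(A^{-1})_{i,i-j}=(v-w)^*A(v'-w')-w^*Aw' .
\]
The first term has modulus at most $C\lambda^{2k}$. For the second we use $|w|,|w'|\le1/\kappa$ and the Frobenius norm of the block joining the two supports:
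\[
|w^*Aw'|^2\le\frac{3t_{k-3}}{\kappa^4g(t_{k-1}/2)}\le\frac{6t_{k-3}}{\kappa^4t_{k-2}}\le C\lambda^{4k}.
\]
The last step uses the remark after \eqref{eq_t}. This proves \eqref{eq_entry}.

\emph{Lower bound.} Take $B$, $N_k$ and $\alpha$ as in the proof of Theorem \ref{thm_main}, and let $n=j+1$. For any relay of this length,
\[
\rho_{n,j}=\phi_{nj}=-\varsigma^2(\Sigma^{-1})_{n,1}.
\]
If $j<8N_1$, use $I_k=\{k\}$ and $\alpha_k=\alpha$ for $1\le k\le j$. Then \eqref{eq_link} holds and $|\phi_{nj}|\ge(\alpha\lambda)^{8N_1}$.

Otherwise, let $p$ be the largest integer with $8N_p\le j$. With $I_0=\{0\}$ and $I_k=[N_k,2N_k)$, use the sequence of intervals
\[
I_0,\ I_1,\ \dots,\ I_p,\ [2N_p,\,j-2N_p],\ j-I_p,\ \dots,\ j-I_1,\ j-I_0 .
\]
Give weight $\alpha$ to the first and last links, and weight one to the others. The middle interval has at least $(j+1)/2\ge N_p$ points. Its two links have span at most $j+1\le8N_{p+1}$, so they satisfy \eqref{eq_link} by \eqref{eq_N}. The other links are those of the proof of Theorem \ref{thm_main} and their mirror images. Hence the series belongs to $\cT_g^\pm$.

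There are $2p+2$ links, and $p+1\le\nu(j)$ because $t_p<j$. By \eqref{eq_coef},
\[
|\phi_{nj}|=\alpha^2\lambda^{2p+2}\ge\alpha^2\lambda^{2\nu(j)}.
\]
The statement for $\cC_\tau^K$ follows as in the proof of Corollary \ref{cor_power}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_threshold}(i)]
We hide a component of $x_n$ behind a sequence of masks, which can be removed only with the help of the remote past. Choose integers $\Lambda\ge16^{1/(1-\tau)}$ and $N\ge(6\Lambda)^{1/(1-\tau)}$, and put $N_k=N\Lambda^k$. Then
\begin{equation}\label{eq_mask}
2\cdot16^k/N_k\le(3N_{k+1})^{-\tau}.
\end{equation}
Given $b$, choose $p\ge1$ with $N_p>b$. Let $n=2N_p$ and $I_k=[N_k,2N_k)$. Let $\eta_i=(\xi_i,\zeta_i)$, $i\in\mathbb Z$, be independent standard normal pairs. Define
\[
Z_k=\frac{2^k}{\sqrt{N_{k+1}}}\sum_{2N_{k+1}\le j<3N_{k+1}}\zeta_{n-j}\quad(0\le k<p),\qquad Z_p=0 .
\]
For $k<p$ the $Z_k$ are independent, with variances $4^k$. With $\alpha=(3N_1)^{-\tau}$, set $x_i=\sqrt\kappa(\xi_i+y_i)$, where
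\[
y_n=\alpha Z_0,\qquad y_{n-j}=\frac{2^k}{\sqrt{N_k}}(Z_{k-1}-Z_k)\quad(j\in I_k,\ 1\le k\le p),
\]
and $y_i=0$ at all other times.

We check that this series lies in $\cC_\tau\cap\cP_\tau$. Clearly $\Sigma\succeq\kappa I$. For $j\in I_k$, \eqref{eq_mask} gives $\Var(y_{n-j})\le(3N_{k+1})^{-\tau}$. By the Cauchy--Schwarz inequality, the same bound holds for covariances of $y$ within $I_k$ and between $I_k$ and $I_{k+1}$, where distances are less than $2N_{k+1}$. Covariances between $y_n$ and the block $I_1$ are at most $\alpha$ in modulus, at distances less than $2N_1$. All other covariances between distinct times vanish. So
\[
|\Cov(x_i,x_l)|\le2\kappa(1+|i-l|)^{-\tau}.
\]
For $j\in I_k$, each $\zeta$ that enters $y_{n-j}$ does so with a coefficient of modulus at most $4^k/N_k$, at a lag in $[1,3N_{k+1})$. Each $\zeta$ that enters $y_n$ has coefficient at most $\alpha$, at a lag in $[1,3N_1)$. So $\delta(j,q)\le c_q\sqrt\kappa(1+j)^{-\tau}$ for all $j\ge0$.

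The last $b$ observations before time $n$ do not reach $I_p$. They are functions of the $\xi_i$ and of $Z_0-Z_k$, $1\le k<p$. Hence
\[
\Var(Z_0\mid x_{n-1},\dots,x_{n-b})\ge\Big(\sum_{k=0}^{p-1}4^{-k}\Big)^{-1}\ge\frac34 .
\]
On the other hand, by telescoping,
\[
\sum_{k=1}^p\frac{2^{-k}}{\sqrt{\kappa N_k}}\sum_{j\in I_k}x_{n-j}
\]
equals $Z_0$ plus an independent centred normal variable of variance at most $1/3$. So $\Var(Z_0\mid x_{n-1},\dots,x_1)\le1/4$. Therefore $\Delta_{n,b}\ge\kappa\alpha^2/2$, and $\alpha$ does not depend on $b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_threshold}(ii) and (iii)]
\emph{Lower bound in (ii).} Apply Lemma \ref{lem_relay} with $K'=L/(16c_q^2)\ge4\kappa$ in place of $K$, and let $\lambda'$ be the corresponding ratio. Take $I_k=[2^{k-1},2^k)$ and $\alpha_k=1$. Let $p$ be the least integer with $2^{p-1}\ge2b$, and $n=2^p$. Condition \eqref{eq_link} holds with $g(r)=r$ and $B=1/4$, so \eqref{eq_r2} places the series in $\cC_1\cap\cP_1$. We have $p\le\log_2b+3$ and
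\[
\log(1/\lambda')\le3\sqrt{\kappa/K'}=12c_q\sqrt{\kappa/L}.
\]
As $24/\log2<35$, the bound follows from \eqref{eq_lower}.

\emph{Upper bound in (ii).} For $j,k\ge0$ put $\ell_{jk}=|\log\{(1+j)/(1+k)\}|$. Let $H_{jk}=(e^{\ell_{jk}/4}-1)/|j-k|$ for $j\ne k$, and $H_{jj}=0$. For $j<k$,
\[
H_{jk}\le(1+j)^{-1/4}(1+k)^{-3/4}.
\]
Hence $\sum_kH_{jk}(1+k)^{-1/2}\le8(1+j)^{-1/2}$, and Schur's test gives $\|H\|\le8$.

Let $s=\sqrt{\kappa/L}/128$ and $w_j=(1+j)^s$. With $A$ and $v$ as in \eqref{eq_v}, put $y_j=w_jv_j$. Since $Av=e_0$,
\begin{equation}\label{eq_ct}
\frac1\kappa\ge v_0=\sum_{j,l}w_j^2v_jA_{jl}v_l=\sum_{j,l}\frac{w_j}{w_l}A_{jl}y_jy_l .
\end{equation}
We claim that the right side is at least $\kappa|y|^2/3$.

On $\cC_1$, symmetrization replaces $w_j/w_l$ by $\cosh(s\ell_{jl})$. As $\cosh(s\ell)-1\le16s^2(e^{\ell/4}-1)$ for $\ell\ge0$, the sum is at least $(\kappa-128Ls^2)|y|^2$. This proves the claim for $\cC_1$.

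On $\cP_1$, define
\[
U_a=\sum_{k\ge0}\sum_jy_j(w_j/w_k)^a\,\Pi_{i-k}x_{i-j},\qquad a\in\{-1,0,1\}.
\]
By orthogonality, the right side of \eqref{eq_ct} equals $\E U_1U_{-1}$. Also $U_0=\sum_jy_jx_{i-j}$, so $\|U_0\|_2\ge\sqrt\kappa|y|$. Convexity gives $|(w_j/w_k)^{\pm1}-1|\le4s(e^{\ell_{jk}/4}-1)$. By \eqref{eq_proj}, the series converge in $L^2$ and
\[
\|U_{\pm1}-U_0\|_2\le4s\sqrt L\,\|H\|\,|y|\le\|U_0\|_2/4 .
\]
Thus $\E U_1U_{-1}\ge(1-\frac12-\frac1{16})\|U_0\|_2^2$, which proves the claim for $\cP_1$.

In both cases $|y|\le C$, and so $\sum_{j>r}\phi_{ij}^2\le Cr^{-2s}$. In both classes, by \eqref{eq_covphys}, covariances at distance $d$ are at most $C\log(2+d)/(1+d)$. The covariance matrix of $r$ consecutive observations therefore has norm at most $C\log^2(2r)$. Splitting the lags in \eqref{eq_sandwich} into the intervals $(2^kb,2^{k+1}b]$ gives
\[
\Delta_{i,b}^{1/2}\le C\sum_{k\ge0}(2^kb)^{-s}\log(2^{k+1}b)\le Cb^{-s/2}.
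\]

\emph{Part (iii).} The lower bound, and the final assertion of the theorem, are \eqref{eq_onelink}. For the upper bound we use the quantitative form of Jaffard's theorem \citep[Theorem 1.2]{GK}: if a matrix $A$ on $\ell^2(\mathbb Z)$ satisfies $|A_{jl}|\le L'(1+|j-l|)^{-\tau}$ with $\tau>1$, and $\|A^{-1}\|\le1/\kappa$, then
\[
|(A^{-1})_{jl}|\le C(L',\kappa,\tau)(1+|j-l|)^{-\tau}.
\]
Extend the matrix $A$ of \eqref{eq_v} to $\mathbb Z$ by $\kappa I$. The hypotheses hold on $\cC_\tau$, and on $\cP_\tau$ by \eqref{eq_covphys}. So $|\phi_{ij}|\le Cj^{-\tau}$. The covariances are summable, so $\|\Sigma\|\le C$, and \eqref{eq_sandwich} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_average}]
We use the modulation group familiar from the theory of off-diagonal decay; see \citet{GK}. Let $\Sigma_\omega$ have entries $e^{\mathrm i(j-l)\omega}\Sigma_{jl}$. It is unitarily equivalent to $\Sigma$. Let $\mu$ be the probability measure on $[-\pi,\pi]$ given by the Fej\'er kernel of order $b$. It is symmetric, with Fourier coefficients $(1-|j|/(b+1))_+$. Put
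\[
Q=\int\Sigma_\omega^{-1}\,d\mu(\omega),\qquad\text{so that}\quad Q_{jl}=(\Sigma^{-1})_{jl}\Big(1-\frac{|j-l|}{b+1}\Big)_+ .
\]
This matrix is real and positive definite. By concavity of the log-determinant,
\[
\log\det Q\ge-\log\det\Sigma=-\sum_i\log\sigma_i^2 .
\]
Since $Q$ is banded, it has a Cholesky factorization $Q=U^*U$ with $U_{il}=0$ unless $0\le i-l\le b$. Using $z\ge1+\log z$, we get
\[
\tr(\Sigma Q)=\sum_i\E\Big(\sum_lU_{il}x_l\Big)^2\ge\sum_iU_{ii}^2\sigma_{i,b}^2\ge n+\log\det Q+\sum_i\log\sigma_{i,b}^2 .
\]
So the left side of \eqref{eq_average} is at most $\tr(\Sigma Q)-n$. Next, $\tr(\Sigma\Sigma_{-\omega}^{-1})=\tr(\Sigma_\omega\Sigma^{-1})$, and
\[
\tr(\Sigma\Sigma_\omega^{-1})+\tr(\Sigma_\omega\Sigma^{-1})-2n=\|\Sigma^{-1/2}(\Sigma-\Sigma_\omega)\Sigma_\omega^{-1/2}\|_F^2\le\kappa^{-2}\|\Sigma-\Sigma_\omega\|_F^2 .
\]
Integrate against $\mu$ and use $\int|1-e^{\mathrm ij\omega}|^2d\mu=2\min\{1,|j|/(b+1)\}$. This proves \eqref{eq_average}.

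On $\cC_\tau$, the right side of \eqref{eq_average} is at most $Cnb^{1-2\tau}$. Also
\[
\Delta_{i,b}\le\sigma_{i,b}^2\log(\sigma_{i,b}^2/\sigma_i^2)\le L\log(\sigma_{i,b}^2/\sigma_i^2),
\]
which gives the bound on the average. For a stationary sequence $\Delta_{i,b}$ is non-decreasing in $i$, so its supremum is the limit of its averages. Sharpness of both bounds follows from Step 2 of the next proof. That step does not use the present theorem, and gives a stationary sequence with segments in $\cC_\tau^K$ and $\Delta_{i,b}\ge cb^{1-2\tau}$ for all $i\ge4b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_local}]
Put $\theta=2\tau-1$ and $J=n^{1/(1+\tau)}$. Then $b_n=J^\theta$ and $J/n=J^{-\tau}$.

\emph{Step 1: upper bound.} As $\Delta_{i,b}$ is non-increasing in $b$, we may assume that $b\le b_n$. We may also assume that $i>b+1$. Let $A$ be as in \eqref{eq_v}, and let $\Gamma=(\gamma(i/n,|j-l|))_{0\le j,l<i}$. Let $\pi$ be the prediction error filter of $\Gamma$, that is, $\pi_0=1$ and $(\Gamma\pi)_l=0$ for $l\ge1$. Let $\pi^b$ be its restriction to $[0,b]$.

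By \eqref{eq_v}, \eqref{eq_sandwich} and the stationary upper bound in Theorem \ref{thm_average}, we have $|\pi|\le C$ and $\sum_{j>r}\pi_j^2\le Cr^{-\theta}$ for $r\ge1$. The Cauchy--Schwarz inequality on dyadic intervals then gives
\[
\sum_{j\le b}|\pi_j|\le Cb^{(1-\theta)/2}.
\]
By Definition \ref{def_local},
\[
|A_{lj}-\Gamma_{lj}|\le\min\{L(1+|l-j|+j)/n,\ 2L(1+|l-j|)^{-\tau}\}.
\]
For $j\le b\le J$, use the first bound when $|l-j|\le J$ and the second otherwise. This gives $|(A-\Gamma)e_j|^2\le CJ^{-\theta}\le C/b$, and hence $|(A-\Gamma)\pi^b|\le Cb^{-\theta/2}$.

By \eqref{eq_delta}, $\Delta_{i,b}$ is at most the second moment of the projection of $\sum_{j\le b}\pi_jx_{i-j}$ on the span of $x_1,\dots,x_{i-1}$. Therefore
\[
\Delta_{i,b}\le\frac1\kappa\sum_{l\ge1}(A\pi^b)_l^2\le\frac1\kappa\big(|(A-\Gamma)\pi^b|+K|\pi-\pi^b|\big)^2\le Cb^{-\theta}.
\]

\emph{Step 2: a stationary example.} When $r$ is a power of two, the Rudin--Shapiro signs $s_r,\dots,s_{2r-1}\in\{-1,1\}$ satisfy $|\sum_js_je^{\mathrm ij\omega}|\le\sqrt{2r}$ for all $\omega$ \citep{Rudin}. For $n\ge2r$, let $T$ be the $n\times n$ Toeplitz matrix with $T_{jl}=r^{-\tau}s_{|j-l|}$ if $r\le|j-l|<2r$, and $T_{jl}=0$ otherwise. Then
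\[
\|T\|\le3r^{-\theta/2},\qquad|T_{jl}|\le2(1+|j-l|)^{-\tau},\qquad Te_0=r^{-\theta/2}u_1,
\]
where $u_1$ is a unit vector supported on $[r,2r)$.

Let $H$ be a symmetric matrix with $\|H\|\le2$ and $He_0=0$, and let $0<a\le h/5$ be a constant. Consider the Gaussian series whose covariance matrix, indexed by lags from time $n$, is
\[
A=mI-a(T+H).
\]
Its eigenvalues lie in $[\kappa,K]$. From $Ae_0=me_0-ar^{-\theta/2}u_1$ we obtain
\[
A^{-1}e_0=m^{-1}\big(e_0+ar^{-\theta/2}A^{-1}u_1\big).
\]
By \eqref{eq_v} and \eqref{eq_sandwich}, every unit vector $u$ supported on lags greater than $b$ satisfies
\begin{equation}\label{eq_test}
\Delta_{n,b}\ge\kappa^3(u^*A^{-1}e_0)^2=\kappa^3(a/m)^2\,r^{-\theta}\,(u^*A^{-1}u_1)^2 .
\end{equation}
Take $H=0$, $b<r\le2b$ and $u=u_1$. The series is a segment of a stationary sequence and belongs to $\cL_{\tau,n}$. Since $u_1^*A^{-1}u_1\ge1/K$, we get $\Delta_{n,b}\ge cb^{-\theta}$ for all $n\ge4b$.

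\emph{Step 3: the plateau.} It remains to prove that $W(b;\cL_{\tau,n})\ge cb_n^{-\theta}$ for $b\le n/4$. By Step 2 we may assume that $n$ is large. Put $\chi_1=\theta/(1+\tau)$ and $\chi_{k+1}=\min\{1,\chi_k/\theta\}$. Let $p$ be the first index with $\chi_p=1$; it depends only on $\tau$. Note that $n^{\chi_1}=b_n$ and $n^{\chi_2}=J$.

Let $N_1=r$ be the power of two in $[b_n,2b_n)$, with $T$ and $u_1$ as in Step 2. For $2\le k\le p$, let $N_k=\lfloor n^{\chi_k}/2\rfloor$, and let $u_k$ be the normalized indicator of $[N_k,2N_k)$. For large $n$ we have $N_{k+1}\ge4N_k$, so the $u_k$ are orthonormal. Take
\[
H=\sum_{k=1}^{p-1}(u_ku_{k+1}^*+u_{k+1}u_k^*).
\]
The non-zero entries of the $k$th summand lie at distances $d\asymp n^{\chi_{k+1}}\ge J$ from the diagonal. Since $\chi_k\ge\theta\chi_{k+1}$ and $(1+\theta)/2=\tau$, their modulus is
\[
(N_kN_{k+1})^{-1/2}\le Cn^{-\tau\chi_{k+1}}\le C\min\{(1+d)^{-\tau},(1+d)/n\}.
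\]
So for a small enough constant $a$ the series belongs to $\cL_{\tau,n}$. Here $\gamma(t,\cdot)$ is, for every $t$, the sequence that generates the Toeplitz matrix $mI-aT$.

On the span of the $u_k$, the matrix $H$ acts as the adjacency matrix of a path. All terms of the Neumann series for $u_p^*(mI-aH)^{-1}u_1$ are therefore non-negative, and this quantity is at least $a^{p-1}/m^p$. Moreover,
\[
\|A^{-1}-(mI-aH)^{-1}\|\le3a\kappa^{-2}r^{-\theta/2}\longrightarrow0 .
\]
Hence $u_p^*A^{-1}u_1\ge c$ for large $n$. The vector $u_p$ is supported on lags at least $\lfloor n/2\rfloor>b$. Taking $u=u_p$ in \eqref{eq_test} gives $\Delta_{n,b}\ge cb_n^{-\theta}$.
\end{proof}

\end{document}
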